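\documentclass[nobibnotes,nofootinbib,11pt,onecolumn,tightenlines]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}
\newcommand{\sech}{\mathop{\rm sech}\nolimits}
\newcommand{\Var}{\mathop{\rm var}\nolimits}
\newcommand{\kk}{\langle k\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\medskip\noindent\textit{#1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Scale--Free Wiring as the Asymptotic Optimum for Robust Instability\\ in Excitable Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which degree distribution best keeps a Hebbian network with fast synaptic fatigue in its unstable phase. The setting is the model of Johnson, Marro and Torres with one pattern and fatigue exponent $\alpha>1$, in the limit of large uncorrelated random graphs of mean degree $\gg\ln N$. A wiring is scored by the relative range of fatigue for which the memory has degree--weighted overlap at least $m_*$, is unstable, and has no competing pattern--antipattern cycle. We take the worst case over temperatures that vary by a factor $e^L$. As $L\to\infty$, the best score over all degree distributions is $(2+o(1))(\alpha-1)\ln(1/m_*)/L$. A power law of exponent $\gamma\simeq2+\ln(1/m_*)/L$ attains it, and every asymptotically optimal distribution has the same profile on a logarithmic scale. Any fixed exponent other than $2$ has an exponentially small score. In the same limit the optimal network is chaotic throughout its window. With two patterns and $\alpha=2$, it hops between them as a mixing process of positive entropy.
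\end{abstract}

\maketitle

A network of excitable units is of little use unless it can both hold a state and leave it. In attractor neural networks the first ability comes from Hebbian weights, which turn a set of patterns into memories \cite{Hopfield}. The second may come from the synapses themselves, which tire quickly under heavy use \cite{Tsodyks}. With little fatigue the activity rests in a memory, and with much fatigue it alternates between a pattern and its negative. In between lies a window where it may wander chaotically \cite{MTC}.

Johnson, Marro and Torres \cite{JMT} asked how the wiring affects this picture. They derived a mean--field map for a general degree distribution $p(k)$ and compared bimodal and scale--free graphs. The most favorable behavior occurred for $p(k)\sim k^{-\gamma}$ with $\gamma\simeq2$, the exponent reported for functional brain networks \cite{Eguiluz}, and they proposed this as a reason why such wiring is common. For that explanation to work, the power law should beat every competitor at some task. However, the critical values in \cite{JMT} involve only a few moments of $p(k)$, so they cannot single out its shape.

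Related work has shown that hubs can improve retrieval \cite{TMMG,Kim}, broaden the edge of chaos of Boolean networks \cite{Lee}, and shift the onset of chaos or oscillations in other neural models \cite{Zenari,Poggialini}. The peak dynamic range of excitable networks, by contrast, favors homogeneous degrees \cite{Larremore}. The general idea that design under uncertainty produces power laws appears in \cite{Carlson,Venkat}. We know of no result that optimizes the unstable phase of an attractor network over all degree distributions.

Here we solve such a problem. We ask for the wiring on which the fatigue needs the least tuning, whatever the noise level within a wide range. Nothing in this question mentions a power law, yet the answer is a power law whose exponent tends to $2$. We then prove that, in the limit of a wide range, the whole window of this wiring is chaotic.

We use the effective dynamics of \cite{JMT}. There are $N$ nodes in a state $S=\{s_i=\pm1\}$, an adjacency matrix $\epsilon_{ij}$, and a fixed number $M$ of patterns with independent uniform entries $\xi_i^\nu=\pm1$. The local overlaps, the fatigue factors and the fields are
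\[
m_j^\nu=\frac1{\kk}\sum_l\epsilon_{jl}\xi_l^\nu s_l,\qquad
\zeta_j=\frac{\sum_\nu|m_j^\nu|^\alpha}{1+M/N},\qquad
h_i=\frac1N\sum_{j,\nu}\epsilon_{ij}\,\xi_i^\nu\xi_j^\nu\,[1-(1-\Phi)\zeta_j]\,s_j .
\]
Throughout, $\alpha>1$, and $1-\Phi>0$ is the amount of fatigue. All nodes are updated in parallel and independently, the new $s_i$ having mean $\tanh(h_i/T)$.

A \textit{wiring} is any probability law for the relative degree $w=k/\kk$ with mean one and compact support in $(0,\infty)$. To realize it, take weights $w_i$ in a fixed compact interval whose empirical law converges to the given one. Then join each pair $i\ne j$ independently with probability $\kk w_iw_j/N$ \cite{ChungLu}, where $\ln N\ll\kk\ll N$. We write $\Pi$ for the law of $w$ at the end of a random edge, so that $E_\Pi\varphi=\langle w\varphi(w)\rangle$. As $N\to\infty$ we hold fixed
\[
\theta=NT/\kk,\qquad \lambda=(1-\Phi)\langle w^{\alpha+1}\rangle .
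\]
The zero--temperature threshold $\Phi_0$ of \cite{JMT} corresponds to $\lambda=1$. Define the vectors in $\mathbb R^M$
\[
\vec\mu_n=\frac{\sum_iw_i^n\vec\xi_is_i}{N\langle w^n\rangle},\qquad
\vec H(S)=\frac{\vec\mu_1-\lambda\|\vec\mu_1\|_\alpha^\alpha\,\vec\mu_{\alpha+1}}{\theta},\qquad
\vec f_n(\vec H)=\frac{\langle w^n\vec\xi\,\tanh(w\,\vec\xi\cdot\vec H)\rangle}{\langle w^n\rangle},
\]
where the last average is also over a uniform $\vec\xi\in\{\pm1\}^M$. A \textit{stimulus} $\vec b$ adds $Tw_i\,\vec\xi_i\cdot\vec b$ to $h_i$. The following lemma shows that the mean--field description is exact for the quenched graph.

\head{Lemma 1.} \textit{Fix the wiring, $\theta$, $\lambda$ and $\varepsilon>0$. There is $c>0$ such that the following holds with probability tending to one over the graph and the patterns. From every state $S$, under every stimulus with $|\vec b|\le1/\varepsilon$, the next state $S'$ satisfies
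\[
|\vec\mu_n(S')-\vec f_n(\vec H(S)+\vec b)|\le\varepsilon,\qquad n=1,\ \alpha+1,
\]
with probability at least $1-e^{-cN}$.}

\pf{Proof.} Let the $X$ be independent, centered, symmetric $N\times N$ matrices of norm at most one, and let $V=\|\sum EX^2\|$. The matrix Bernstein inequality \cite{Tropp} states that $\|\sum X\|\ge r$ has probability at most $2Ne^{-r^2/(2V+2r/3)}$. With one matrix for each pair of nodes we have $V=O(\kk)$. Hence, with probability tending to one, the matrix $\epsilon_{ij}/\kk-w_iw_j/N$ has norm $o(1)$. By Chernoff's bound all degrees are $O(\kk)$, so the $m_j^\nu$ are bounded.

Write $\approx$ for equality up to an error whose mean square over the nodes is $o(1)$ uniformly in $S$. The norm estimate gives $\vec m_j\approx w_j\vec\mu_1$, and thus $\zeta_j\approx w_j^\alpha\|\vec\mu_1\|^\alpha_\alpha$. Used a second time, it gives $h_i/T\approx w_i\,\vec\xi_i\cdot\vec H(S)$. Now $\tanh$ is Lipschitz, $\vec H(S)$ is bounded, and the empirical law of $(w_i,\vec\xi_i)$ converges. The conditional mean of $\vec\mu_n(S')$ is therefore $\vec f_n(\vec H(S)+\vec b)+o(1)$, uniformly. Hoeffding's inequality concludes the proof. \done

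Take now $M=1$, and put $f=f_1$ and $F=f_{\alpha+1}$. The two--dimensional map of \cite{JMT} factors through the single variable $H$:
\begin{equation}
H_{t+1}=g(H_t)/\theta,\qquad g=f-\lambda|f|^\alpha F,\qquad \mu_1(t+1)=f(H_t). \label{map}
\end{equation}
The functions $f$ and $F$ are odd. On $H>0$ they are strictly concave and increase from $0$ to $1$. There $f\le F$, because $w^\alpha$ and $\tanh(wH)$ are nonnegatively correlated under $\Pi$.

Call $H>0$ a \textit{memory state} if $g(H)=\theta H$, and a \textit{flip cycle} if $g(H)=-\theta H$. These are the ferromagnetic and periodic modes of \cite{JMT}. A memory state with $|g'|<\theta$ attracts nearby orbits. A flip cycle forces every orbit of larger amplitude to alternate in sign forever, since $-g$ increases beyond it. In either case the network can lock into regular motion. Fix a required accuracy $m_*\in(0,1)$. We define the \textit{window} $U(T)$ as the set of $\lambda>0$ such that
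\begin{quote}
there is a memory state with $f(H)\ge m_*$ and $|g'(H)|\ge\theta$, and there is no flip cycle.
\end{quote}
Accuracy is measured by $\mu_1$, which is the signal that the nodes actually receive, since $m_j\approx w_j\mu_1$. The relative width of the window,
\[
W(T)=\int_{U(T)}\frac{d\lambda}{\lambda},
\]
is its length in the variable $\ln(1-\Phi)$, so it does not depend on the unit of fatigue. A wiring has \textit{tolerance $\Omega$ over a range $L$} if $W(T)\ge\Omega$ throughout some interval $T_0\le T\le e^LT_0$. The position $T_0$ is left free because it can be shifted by changing $\kk$. Let $\Omega_{\max}(L)$ be the supremum of the tolerance over all wirings, and put $c_*=\ln(1/m_*)$.

\head{Theorem 1.} \textit{Let $M=1$, $\alpha>1$ and $0<m_*<1$. The constants $c,C>0$ below depend only on $\alpha$ and $m_*$.}

(a) \textit{Every wiring obeys the sum rule}
\[
\int_0^\infty\tanh\frac{W(T)}2\;\frac{dT}T\le\frac{\alpha}{m_*}.
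\]

(b) \textit{Suppose that a wiring has tolerance $\Omega\in(0,\frac12]$ over a range $L$. Then
\[
c\,\Omega^3\,\frac{\kk}{k}\le{\rm Prob}({\rm degree}\ge k)\le\frac{\kk}{k}
\]
for all $k$ in an interval of logarithmic length at least $L-C\ln(1/\Omega)$. If the wiring is regular or bimodal, then $\Omega\le e^{-cL}$. The same bound holds for a power law with $\gamma\ne2$ and arbitrary cutoffs, with $c$ depending also on $\gamma$.}

(c) \textit{As $L\to\infty$,
\[
\Omega_{\max}(L)=(2+o(1))\,\frac{(\alpha-1)\,c_*}{L}.
\]
This value is attained, up to a factor $1-o(1)$, by $p(k)\propto k^{-\gamma}$ on $[k_0,k_m]$ with}
\[
\gamma=2+\frac{c_*}{L+3\sqrt L},\qquad k_m\ge k_0L^{1/(\gamma-2)} .
\]

(d) \textit{For any wirings with tolerance $(1-o(1))\Omega_{\max}(L)$ there are scales $w_L$ such that
\[
\Pi(w>w_Le^{uL})\longrightarrow m_*^{\,u}\qquad\text{for every }0<u<1 .
\]
This is the profile of the power law in {\rm(c)}.}

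\medskip
Part (a) says that the total amount of window is bounded, so that the wiring can only distribute it among temperatures. Part (b) shows that the exponent $2$ does not depend on exact optimization: any tolerance $e^{-o(L)}$ already forces it, up to factors $e^{o(L)}$. We first prove the statements about arbitrary wirings, and then turn to power laws.

\pf{Proof of (a).} On $H>0$ the functions $R=f^{\alpha-1}F$ and $\tau=\theta H/f$ are strictly increasing, and $g=f(1-\lambda R)$. Put
\[
\lambda_\pm(H)=\frac{1\pm\tau(H)}{R(H)} .
\]
Memory states solve $\lambda=\lambda_-(H)$, and $\lambda_-$ is strictly decreasing where it is positive. Flip cycles solve $\lambda=\lambda_+(H)$, and $\lambda_+\to\infty$ as $H\to\infty$. So if there is no flip cycle, then $\lambda<\lambda_+(H)$ for every $H$.

At a memory state $1-\lambda R=\tau\in(0,1)$, which gives
\[
g'=\tau f'-(1-\tau)\left[(\alpha-1)f'+fF'/F\right].
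\]
Let $\Psi=(\alpha-1)f+F$. From $f\le F$ and $Hf'<f$ we get $-\Psi'<g'<\theta$. Thus $|g'|\ge\theta$ requires $\Psi'(H)>\theta$. Since $\Psi'$ decreases strictly to zero, this means $H<H_\theta$, where $H_\theta$ is defined by $\Psi'(H_\theta)=\theta$. Every $\lambda$ in the window therefore lies between $\lambda_-(H_\theta)$ and $\lambda_+(H_\theta)$. Consequently, whenever the window is not empty,
\begin{equation}
f(H_\theta)\ge m_*,\qquad \tanh\frac W2\le\tau(H_\theta)=\frac{H_\theta\Psi'(H_\theta)}{f(H_\theta)}. \label{key}
\end{equation}
(The second inequality is trivial if $\tau(H_\theta)\ge1$.) In particular $\tanh(W/2)\le\theta H_\theta/m_*$. The sum rule follows because $\int_0^{\Psi'(0)}H_\theta\,d\theta=\int_0^\infty\Psi'\,dH=\alpha$. \done

\pf{Proof of (b), of the upper bound in (c), and of (d).} We first show that the hubs, which dominate $F$, saturate soon after $f$ becomes appreciable. For all $H,\tilde H>0$,
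\begin{equation}
1-F(H)+HF'(H)\le C\left[\frac{\tilde H}{H\,f(\tilde H)}\right]^\alpha. \label{hub}
\end{equation}
Indeed, $1-\tanh u+u\sech^2u\le Cu^{-\alpha}$, so the left side is at most $CH^{-\alpha}/\langle w^{\alpha+1}\rangle$. Moreover, $f(\tilde H)\le\tilde HE_\Pi w\le\tilde H\langle w^{\alpha+1}\rangle^{1/\alpha}$ by Jensen's inequality.

Let the wiring have tolerance $\Omega>0$ over a range $L$, and put $\hat\Omega=\tanh(\Omega/2)$. As $T$ covers the range, $H_\theta$ covers an interval $[H_1,H_2]$. On it, $f\ge m_*$ and $H\Psi'\ge\hat\Omega f$ by (\ref{key}). Concavity gives $H\Psi'\le\alpha$. Since $\Psi'(H_1)/\Psi'(H_2)=e^L$, it follows that
\begin{equation}
\ln(H_2/H_1)\ge L-\ln\frac{\alpha}{m_*\hat\Omega}. \label{length}
\end{equation}
Taking $\tilde H=H_1$ in (\ref{hub}), we also obtain
\begin{equation}
(\alpha-1)\frac{d\ln f}{d\ln H}\ge\hat\Omega-C\left(\frac{H_1}H\right)^\alpha,\qquad H_1\le H\le H_2. \label{slope}
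\end{equation}

To prove (b), restrict $H$ to $[C'H_1/\Omega,H_2]$ with $C'$ a large constant. By (\ref{length}) this interval has logarithmic length at least $L-C\ln(1/\Omega)$. On it, (\ref{slope}) gives $Hf'(H)\ge2\beta$ with $\beta=c\,\Omega$. Now $Hf'(H)=E_\Pi[wH\sech^2(wH)]$ and $u\sech^2u\le\min(u,1/u)$. Therefore
\begin{equation}
\Pi\left(\beta\le wH\le1/\beta\right)\ge\beta . \label{mass}
\end{equation}
With $w_1=\beta/H$, this yields ${\rm Prob}(w\ge w_1)=E_\Pi[w^{-1};w\ge w_1]\ge\beta^2H=\beta^3/w_1$. The upper bound on the tail is Markov's inequality.

If $w$ takes at most two values, (\ref{mass}) confines $-\ln H$ to within $\ln(1/\beta)$ of one of two points. For a power law, $\ln w$ has under $\Pi$ a truncated exponential density. The mass at distance greater than $s$ from its heavier end is at most $e^{-|\gamma-2|s}$. So (\ref{mass}) confines $-\ln H$ to within $(1+|\gamma-2|^{-1})\ln(1/\beta)$ of that end. In both cases $L\le C\ln(1/\Omega)$, with $C$ depending also on $\gamma$ in the second. This proves (b).

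For the upper bound in (c) we may assume $\Omega\ge L^{-2}$. The interval $I=[LH_1,H_2]$ then has logarithmic length at least $L-O(\ln L)$. On $I$ the right side of (\ref{slope}) is at least $\hat\Omega-CL^{-\alpha}$. But $\ln f$ stays between $-c_*$ and $0$ there. Hence
\[
\hat\Omega\le\frac{(\alpha-1)c_*}{L-O(\ln L)}+CL^{-\alpha},
\]
which is the required bound because $\alpha>1$.

Suppose finally that $\Omega=(2-o(1))(\alpha-1)c_*/L$, which by (c) is the hypothesis of (d). Then $d\ln f/d\ln H\ge(1-o(1))c_*/L$ on $I$. Let $H=H_2e^{-uL}$. Integrating over the part of $I$ above $H$ gives $\ln f(H)\le-c_*u+o(1)$. Integrating over the part below gives $\ln f(H)\ge-c_*+c_*(1-u)-o(1)$. So $f(H_2e^{-uL})\to m_*^u$ for every $u\in(0,1)$. For each $\varepsilon>0$,
\[
f(He^{-\varepsilon L})-e^{-\varepsilon L}\le\Pi(w>1/H)\le\frac{f(He^{\varepsilon L})}{\tanh e^{\varepsilon L}} .
\]
Letting $L\to\infty$ and then $\varepsilon\to0$ gives (d), with $w_L=1/H_2$. \done

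It remains to prove the lower bound in (c). Consider $p(k)\propto k^{-2-\sigma}$ on $[k_0,k_0e^\Lambda]$ with $\sigma\ge0$, and let $w_0=k_0/\kk$. We parametrize the temperature by a field $H_*$ and the fatigue by a real number $\kappa$:
\begin{equation}
\theta=(\alpha-1)f'(H_*),\qquad f_*=f(H_*),\qquad \tau_*=\frac{\theta H_*}{f_*},\qquad \lambda=f_*^{1-\alpha}e^{\kappa\tau_*}. \label{param}
\end{equation}
A sequence of such wirings and temperatures is called \textit{broad} if
\[
\sigma\to0,\qquad\Lambda\to\infty,\qquad w_0H_*\to0,\qquad f_*\ge m_* .
\]
The case $\gamma=2$ is included. For $M=1$ we use the variable $x=H/H_*$. For $M=2$ we use $x=(x^+,x^-)$ with $x^\pm=(H^1\pm H^2)/H_*$. Let $G$ denote the map given by Lemma~1 in these variables.

\head{Lemma 2.} \textit{Along a broad sequence $\tau_*\to0$, and the following hold uniformly for bounded $\kappa$. For $M=1$,
\begin{equation}
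G(x)\to-\sgn(x)\,(\kappa+\ln|x|) \label{lim1}
\end{equation}
in $C^1$ on compact subsets of $x\ne0$, and $|G(x)|\le C(1+|\ln|x||)$ for all $x\neq0$. For $M=2$ and $\alpha=2$,
\begin{equation}
G^\pm(x)\to-\sgn(x^\pm)\,(\kappa+\ln|x^\mp|) \label{lim2}
\end{equation}
uniformly on compact subsets of $x^+x^-\ne0$, and $|G(x)|\le C(1+|\ln|x^+||+|\ln|x^-||)$.}

\pf{Proof.} Under $\Pi$, the variable $X=\ln(w/w_0)$ has density $\varrho(z)=\varrho_0e^{-\sigma z}$ on $[0,\Lambda]$, and $\varrho_0\le\sigma+1/\Lambda\to0$. Write $H=e^{-z}/w_0$, and let $z_*$ correspond to $H_*$. The kernel $K(s)=e^s\sech^2e^s$ has integral one and satisfies $K(s)\le e^{-|s|}$. Since $\tanh e^s-1_{s>0}$ is integrable,
\begin{equation}
f(H)=\Pi(X>z)+O(\varrho_0),\qquad Hf'(H)=\int\varrho(z+s)K(s)\,ds\le\varrho_0 . \label{conv}
\end{equation}
We have $\Pi(X>z)\le\min\{e^{-\sigma z},\varrho_0(\Lambda-z)_+\}$ for $z\ge0$. So $f_*\ge m_*$ implies $\Lambda-z_*\to\infty$ and $\varrho(z_*)\ge(m_*-o(1))\varrho_0$. Also $z_*\to\infty$. By dominated convergence, $yH_*f'(yH_*)=(1+o(1))\varrho(z_*)$, locally uniformly in $y>0$. In particular,
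\begin{equation}
\tau_*=(1+o(1))(\alpha-1)\varrho(z_*)/f_*, \label{tau}
\end{equation}
which is of order $\varrho_0$. Define $q$, $\ell$ and $r$ on $y>0$ by
\[
q(y)=\frac{f(yH_*)}{f_*}=1+\frac{\tau_*\ell(y)}{\alpha-1},\qquad F(yH_*)=1-\tau_*r(y).
\]
We have shown that $\ell\to\ln$ locally in $C^1$. By (\ref{conv}), $|\ell(y)|\le C|\ln y|$ for all $y$.

Next take $\tilde H=H_*e^{-m_*/(2\varrho_0)}$. Then $f(\tilde H)\ge m_*/2$ by (\ref{conv}), so (\ref{hub}) gives
\[
r(y)+y|r'(y)|\le C\tau_*^{-1}y^{-\alpha}e^{-\alpha m_*/(2\varrho_0)} .
\]
Thus $r\to0$ locally in $C^1$, and $r\le C$ for $y\ge e^{-m_*/(4\varrho_0)}$. For smaller $y$ we have $r\le1/\tau_*\le C|\ln y|$.

For $M=1$, substituting (\ref{param}) into (\ref{map}) gives
\[
G(x)=\frac{\sgn x}{\tau_*}\left[q-e^{\kappa\tau_*}q^\alpha(1-\tau_*r)\right],
\]
with $q$ and $r$ evaluated at $|x|$. For $M=2$, averaging over $\vec\xi$ shows that the components of $\vec f_n$ are given by the one--pattern functions:
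\begin{equation}
f_n^1(\vec H)\pm f_n^2(\vec H)=f_n(H^1\pm H^2). \label{pm}
\end{equation}
Hence, for $\alpha=2$,
\[
G^\pm(x)=\frac{\sgn x^\pm}{\tau_*}\left[q_\pm-e^{\kappa\tau_*}\,\frac{q_+^2+q_-^2}2\,(1-\tau_*r_\pm)\right],
\]
with $q_\pm$ and $r_\pm$ evaluated at $|x^\pm|$. Expanding to first order in $\tau_*$ gives (\ref{lim1}) and (\ref{lim2}). The global bounds follow from those on $\ell$ and $r$, because $0\le q\le1/m_*$. \done

\pf{Proof of the lower bound in (c).} Let $M=1$ and $|\kappa|\le1-\varepsilon$. The limit (\ref{lim1}) has a fixed point $y_\kappa\in(0,1)$, which solves $y+\ln y=-\kappa$ and has multiplier $-1/y_\kappa<-1$. Far along a broad sequence, $G$ therefore has an unstable memory state near $y_\kappa$, with overlap $f_*+O(\tau_*)$.

A flip cycle would solve $-G(y)=y$. The global bound on $G$ excludes large $y$. The range $y\le y_\kappa$ is excluded because $G(y_\kappa)>0$ and $G$ has the sign of the decreasing function $1-\lambda R$. On the remaining compact range, $-G(y)\to\kappa+\ln y\le y-\varepsilon$. So there is no flip cycle. Since $\varepsilon$ is arbitrary, (\ref{param}) gives
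\begin{equation}
W\ge(2-o(1))\tau_*\qquad\text{provided that }(f_*-m_*)/\tau_*\to\infty. \label{lower}
\end{equation}

For the wiring in (c), $\sigma=c_*/(L+3\sqrt L)$ and $e^{-\sigma\Lambda}\le1/L$. Let $z_*$ range over $[\sqrt L,L+2\sqrt L]$. By (\ref{conv}),
\[
f_*=e^{-\sigma z_*}+O(1/L)\ge m_*+cL^{-1/2}.
\]
Any choice of $z_*$ in this range gives a broad sequence, so our estimates are uniform in $z_*$. By (\ref{tau}), $\tau_*=(1+o(1))(\alpha-1)c_*/L$, and (\ref{lower}) applies. Finally,
\[
\ln\theta=\ln(\tau_*f_*/H_*)=(1-\sigma)z_*+{\rm const}+o(1),
\]
where the constant does not depend on $z_*$. For large $L$ this sweeps an interval of length greater than $L$. The proof of Theorem~1 is complete. \done

Two variants need no further work. First, take exactly $\gamma=2$ with $\Lambda=(L+3\sqrt L)/(1-m_*)$. The last computation then gives a tolerance $(2-o(1))(\alpha-1)(1-m_*)/L$, which is about $95\%$ of the optimum when $m_*=0.9$. Second, for $\alpha\ge2$, Theorem~1 holds for any fixed $M$ if memory states and flip cycles are taken on a pattern axis and instability is tested in all $M$ directions. The transverse derivative at a memory state is $f'-(1-\tau)fF'/F$, and its modulus is also below $\Psi'$.

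So far the window has been defined only by the absence of the two regular modes. We next show that along a broad sequence it is filled by chaos. Its edges are $\kappa=\pm1$, since (\ref{lim1}) has a stable memory state for $\kappa<-1$ and a flip cycle for $\kappa>1$.

We record the activity of the network in a binary \textit{switching sequence} $\chi_t$. For $M=1$, let $\chi_t=1$ when $\mu_1$ changes sign at step $t$. For $M=2$, let $\chi_t=1$ when the pattern with the larger $|\mu_1^\nu|$ changes. We consider two experiments, with stimuli expressed in the same coordinates as $x$. In the \textit{autonomous} one, the network starts from a uniformly random state, receives a single stimulus drawn from a fixed probability density, and is then left alone. In the \textit{noisy} one, it starts from any state and receives at each step a stimulus $\delta\eta_t$, all coordinates of all the $\eta_t$ being independent and uniform on $[-1,1]$.

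\head{Theorem 2.} \textit{Take a broad sequence and $|\kappa|<1$. Let either $M=1$ and $\alpha>1$, or $M=2$ and $\alpha=2$. There is a stationary mixing binary process $\chi^*$, depending only on $\kappa$ and $M$, which has positive entropy and gives positive probability to every finite word. It describes the network in the following sense.}

(i) \textit{In the autonomous experiment, the law of $(\chi_{t+1},\dots,\chi_{t+n})$ tends to that of $n$ symbols of $\chi^*$, for each $n$. The limits are taken as $N\to\infty$, then along the sequence, then as $t\to\infty$.}

(ii) \textit{In the noisy experiment, each word has almost surely a long--run frequency in the finite network, and this tends to its probability under $\chi^*$. The limits are taken as $N\to\infty$, then along the sequence, then as $\delta\to0$.}

\textit{Limits in $N$ are in probability over the graph and the patterns. In both cases the distance from $\vec\mu_1/f_*$ to the set of signed coordinate vectors tends to zero in probability (under the stationary law in {\rm(ii)}). Thus the network recalls a single pattern at each step.}

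\medskip
The proof rests on the logarithmic map $y\mapsto\kappa+\ln|y|$, whose chaotic behavior was reported by Kawabe and Kondo \cite{Kawabe}. We need its ergodic properties uniformly under small noise. We obtain them from an explicit expanding metric and the bounded--variation method of Lasota and Yorke \cite{LY73}.

\head{Lemma 3.} \textit{Let $|\kappa|<1$ and let $\delta\ge0$ be small. From any absolutely continuous initial law, the chain
\[
y_{t+1}=\kappa+\ln|y_t|+\delta\eta_{t+1}
\]
converges in total variation to an invariant law $\pi_\delta$, and $\pi_\delta\to\pi_0$ in total variation as $\delta\to0$. For $\delta=0$ there are $a<1$ and $C$, depending on $\kappa$, such that every word of $n$ signs of $y_t$ has $\pi_0$--probability in $(0,Ca^n]$.}

\pf{Proof.} For $0<\phi\le\pi/2$ put $A=\phi\cot\phi$ and $D=\phi/\sin\phi$. The two functions $\pm A-\ln D$ tend to $\pm1$ as $\phi\to0$ and agree at $\phi=\pi/2$. We may therefore choose $\phi$ and a sign so that $\kappa=\pm A-\ln D$. Let $v$ be the probability density
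\[
v(y)\propto\frac1{(|y|-A)^2+\phi^2}=\frac1{y^2-2D|y|\cos\phi+D^2}.
\]
Put $Y_s(y)=\kappa+s+\ln|y|$. The reciprocal of its expansion in the metric $v\,dy$ is $J_s(y)=|y|v(y)/v(Y_s(y))$. With $u=\ln(|y|/D)$ we have $Y_0=u\pm A$, so that $\big||Y_0|-A\big|\le|u|$. Using $2(\cosh u-\cos\phi)\ge u^2+4\sin^2(\phi/2)$, we find
\begin{equation}
J_0(y)\le\frac{u^2+\phi^2}{2D(\cosh u-\cos\phi)}\le\frac{\phi^2}{4D\sin^2(\phi/2)}=\frac\phi2\cot\frac\phi2\equiv a<1 . \label{expand}
\end{equation}
Since $\ln v$ is Lipschitz, there are $\delta_0>0$ and $a_1<1$ such that $J_s\le a_1$ for $|s|\le\delta_0$. We take $\delta\le\delta_0$.

Probability densities $\psi$ relative to $v\,dy$ evolve under $Y_s$ by
\[
(P_s\psi)(x)=\sum_{y=\pm e^{x-\kappa-s}}J_s(y)\psi(y).
\]
Under the chain they evolve by the average $P$ of $P_s$ over $|s|\le\delta$. Writing $\Var$ for the variation of a function, we have
\[
\Var P_s\psi\le a_1\Var\psi+\int|J_s'|\,\psi\,dy .
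\]
Direct differentiation gives $|J_s'|\le C(1+\ln^2|y|)/(1+y^2)$, which is integrable. Splitting off small neighborhoods of $0$ and $\infty$, we bound the last integral by $\varepsilon\sup\psi+C_\varepsilon$. Since $\sup\psi\le1+\Var\psi$, we obtain $\Var P\psi\le a_2\Var\psi+C$ with $a_2<1$. Hence there is $C_0$, independent of $\delta$, such that every density $\psi$ of bounded variation satisfies $\Var P^t\psi\le C_0$ for large $t$.

Choose $n$ with $C_0a_1^n\le\frac12$, and fix $s_1,\dots,s_n\in[-\delta_0,\delta_0]$. Each $Y_s$ maps both half--lines onto $\mathbb R$. The words of $n$ signs therefore divide the line into $2^n$ intervals, each mapped onto $\mathbb R$ by $Y_{s_n}\circ\dots\circ Y_{s_1}$, and each of $v$--measure at most $a_1^n$. If $\Var\psi\le C_0$, replacing $\psi$ on each interval by its infimum lowers its integral by at most $\frac12$. So $\psi\ge\frac12$ on one of the intervals, and
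\[
(P_{s_n}\cdots P_{s_1}\psi)(x)\ge\psi_-(x)\equiv\frac12\min\prod_{j=1}^nJ_{s_j}(y_{j-1}).
\]
Here the minimum is over all the $s_j$ and all backward orbits $y_0,\dots,y_n=x$. It is positive by compactness.

Thus $P^t\psi\ge\psi_-$ for large $t$, for a dense set of densities $\psi$. The lower--function theorem \cite{LY82} states that, if $\|(P^t\psi-\psi_-)_-\|_1\to0$ for all densities $\psi$ and some nonzero $\psi_-\ge0$, then all the $P^t\psi$ converge in $L^1$ to one invariant density. Call it $\psi_\delta$. It satisfies $\psi_\delta\ge\psi_->0$ and $\Var\psi_\delta\le C_0$.

By Helly's theorem the $\psi_\delta$ are relatively compact in $L^1$. Any limit as $\delta\to0$ is invariant under $Y_0$, and so equals $\psi_0$. For $\delta=0$, a word of $n$ signs defines a nonempty interval of $v$--measure at most $a^n$. The last claim follows from $0<\psi_0\le1+C_0$. \done

\pf{Proof of Theorem 2.} We first study the limit maps (\ref{lim1}) and (\ref{lim2}), with the stimulus $\delta\eta_{t+1}$ added. In each coordinate put $y_{t+1}=-\sgn(x_t)\,x_{t+1}$, so that a coordinate changes sign exactly when its $y$ is positive. The noise is symmetric, so for $M=1$ the process $y_t$ is the chain of Lemma~3. For $M=2$, after exchanging the labels $\pm$ at odd times, $y_t^+$ and $y_t^-$ are two copies of that chain driven by independent noises. Finite sums of product functions are dense in $L^1$. Hence any absolutely continuous joint law converges to $\pi_\delta\otimes\pi_\delta$.

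By (\ref{pm}), pattern $1$ leads at time $t+1$ if $x_t^+x_t^->0$, and pattern $2$ leads if $x_t^+x_t^-<0$. We accordingly define $\chi^*$ from the stationary chain with $\delta=0$. For $M=1$ it is the indicator of $y_t>0$. For $M=2$ it is the indicator of $y_t^+y_t^-<0$, for two independent copies. The convergence in Lemma~3 implies that the chain is mixing, and mixing passes to products and factors. Each word of length $n$ has probability in $(0,Ca^n]$, as one sees for $M=2$ by conditioning on one copy. So the entropy of $\chi^*$ is at least $\ln(1/a)>0$.

For the finite network, let $x_t$ denote $\vec H(S_t)+\vec b_t$ in the scaled coordinates. In the autonomous experiment $\vec H(S_0)\to0$, so $x_0$ tends to the stimulus. By Lemma~1, any finite stretch of the trajectory converges to an orbit of $G$. Almost every orbit of the limit map avoids the set where a coordinate vanishes. By Lemma~2, finite orbits of $G$ then converge to those of the limit map. Lemma~3 now gives (i).

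In the noisy experiment, $S_t$ is a finite Markov chain with positive transition probabilities. Long--run frequencies thus exist and are given by its unique stationary law. For a fixed wiring $x_t$ is bounded. By Lemma~1, every weak limit of the stationary process as $N\to\infty$ is a stationary solution of
\[
x_{t+1}=G(x_t)+\delta\eta_{t+1},
\]
with $\eta_{t+1}$ independent of the past. Each coordinate of such a solution has density at most $1/(2\delta)$, so the negative part of the logarithm of its modulus has mean at most $1/\delta$. The global bound of Lemma~2 and stationarity then give $E|x|\le C_\delta+\frac12E|x|$. The solutions are therefore tight along the broad sequence, and their coordinates are uniformly unlikely to be near zero. By Lemma~2, every weak limit is a stationary solution of the noisy limit map. By the first paragraph, its $y$--process has marginal $\pi_\delta$ or $\pi_\delta\otimes\pi_\delta$. Since $\pi_\delta\to\pi_0$, and almost every noiseless orbit avoids zero, letting $\delta\to0$ proves (ii).

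Finally, in both experiments the coordinates of $x_t$ stay away from $0$ and $\infty$ in probability, and there $q\to1$. Since $\vec\mu_1(t+1)=\vec f_1(\vec H_t+\vec b_t)+o(1)$, the last assertion follows, using (\ref{pm}) when $M=2$. \done

The mechanism behind the optimum is simple. At a given temperature, nodes above a certain degree are saturated and those far below it are disordered. Only the nodes near the crossover respond to a change of field, and their share of the edges sets the width of the window. Changing the temperature moves the crossover. A network that must work at many temperatures therefore needs nearly the same share of edges at every scale of degree, which means $k^2p(k)\simeq{\rm const}$. On such a wiring $\lambda$ stays bounded in the window while $\langle w^{\alpha+1}\rangle$ diverges. The window thus lies at $\Phi\to1$, in line with the plateau found in \cite{JMT}.

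The results have definite limits. The tolerance is one precise reading of the proposal in \cite{JMT}, and other objectives may select other wirings. It does not count chaos that coexists with a flip cycle. It also measures accuracy on edges: the unweighted overlap $\mu_0$ is small at the optimum, because the least connected nodes are disordered. Theorem~2 is a limit statement, which neither excludes narrow periodic windows at finite $L$ nor covers $M\ge3$. Graphs with degree correlations or bounded mean degree are not treated. Within these limits, the exponent $\gamma\simeq2$ singled out by the simulations of \cite{JMT} emerges from an optimization over all degree distributions.

\end{document}
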